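\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\OO}{\boldsymbol{\Omega}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Gam}{\boldsymbol{\Gamma}_0}
\newcommand{\Ps}{\boldsymbol{\Psi}_0}
\newcommand{\Res}{\boldsymbol{\Delta}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\I}{\mathbf{I}_d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{A Second-Moment Proof of the Lyapunov Covariance Correction
for Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
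\maketitle

\begin{abstract}
Stochastic gradient Langevin dynamics (SGLD) with a constant step size
overstates posterior uncertainty. Baek, Agazzi, Medeiros and Berchuck remove
the excess by solving a Lyapunov equation, and their main theorem bounds the
residual of that equation at stationarity. We give a short proof of this
theorem. We apply the law of total variance to one step of the sampler and
take a supremum over smooth test functions. No stationary moment beyond the
second is used. The result is a finite-sample bound, valid in every dimension,
which improves the relative error from $O(n^{-\delta/2})$ to $O(n^{-\delta})$
for step sizes of order $n^{-1-\delta}$ in fixed dimension. An example shows
that the new rate is sharp. It also shows that the original bound needs a
restriction when the dimension grows with $n$, and we identify this
restriction for fixed smoothness and convexity constants.
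\end{abstract}

\section{Introduction}

Stochastic gradient Langevin dynamics (SGLD) \cite{welling} makes posterior
sampling affordable for large datasets by using a small minibatch at each
iteration. With a constant step size, the minibatch noise inflates the
stationary covariance \cite{brosse}. Linearizing the sampler at the posterior
mode suggests a Lyapunov equation that links the inflated covariance, the noise
covariance and the posterior curvature \cite{mandt}. Baek, Agazzi, Medeiros and
Berchuck \cite{baek} solve this equation for the curvature to calibrate SGLD in
generalized linear mixed models. Their correction rests on a bound for the
residual of the equation \cite[Theorem~4.4]{baek}. In this paper, we prove that
bound by studying a scalar quantity, the error of the delta method for the
variance of a smooth function. One step of the sampler shrinks the function and
barely changes the error, which forces the error to be small.

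\medskip
\noindent{\bf Moment Expansions.}
The established route to such results is to expand the outer product of one
update around the mode. The Taylor remainder of the gradient is quadratic and
is multiplied by the iterate, so this route calls for a separate analysis of
higher stationary moments. Dieuleveut, Durmus and Bach \cite{dieuleveut} follow
it for stochastic gradient descent. In fixed dimension, with five derivatives,
they obtain a relative error of first order in the step size. The closest result
for SGLD is due to Brosse, Durmus and Moulines \cite[Theorem~7]{brosse}, whose
relative error is of order one half. Baek and Berchuck
\cite[Appendix~C.3]{baekberchuck} use the same expansion for a related sampler.
These are the arguments against which we measure simplicity; the proof in
\cite{baek} is placed in a separate supplement, which we have not seen. Other
work approximates the whole stationary law of a constant step size recursion,
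by a Gaussian \cite{chen,wang,seo} or by the posterior \cite{paulin}. We need
no approximation of the law.

\medskip
\noindent{\bf Contraction and Test Functions.}
Our tools have well-known sources. Ollivier \cite{ollivier} bounds the
stationary variance of a Lipschitz function by iterating the law of total
variance along a contracting chain; see also Joulin and Ollivier \cite{joulin}.
The decay of derivatives under a transition operator underlies weak error
analysis since Talay and Tubaro \cite{talay}, and was used for stochastic
gradient descent by Feng et al.\ \cite{feng}. The comparison of a variance with
the square of an averaged derivative appears in Cacoullos \cite{cacoullos}. Our
step is to run Ollivier's argument on the \emph{difference} between a variance
and its delta method approximation. This identifies the covariance, where the
original argument only bounds it.

\medskip
The paper provides: (i) a self-contained proof of \cite[Theorem~4.4]{baek},
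consisting of two short lemmas and a one-step calculation; (ii) a finite-sample
bound with a better rate, which is sharp in both $n$ and $d$ for $d\le n/2$;
and (iii) examples showing that the original statement is false if the
dimension may grow with $n$ without restriction. The examples are not needed
for the proof.

\section{Background on SGLD and the Lyapunov Equation}

We consider a posterior proportional to $e^{-f}$ on $\R^d$, where
$f=\sum_{i=0}^n f_i$ and $n\ge2$. Here $f_0$ comes from the prior and $f_i$ from
the marginal likelihood of group $i\in[n]=\{1,\dots,n\}$. We write $\V$ for
variance, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator
norm of a matrix or multilinear form. For a symmetric form $F$, this norm equals
$\sup_{\|u\|=1}|F(u,\dots,u)|$ \cite{banach}. The symbols $O_n$, $\Omega_n$ and
$o_n$ refer to $n\to\infty$, and $a\lesssim b$ means $a\le Cb$ for an absolute
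constant $C$.

\subsection{The sampler and its assumptions}

Let $\mathcal S$ be a uniform minibatch of size $S$ from $[n]$, drawn with or
without replacement, and let $\eta\sim\mathcal N(0,\I)$ be independent of it.
One step of idealized SGLD applies a fresh copy of the random map
\begin{equation}\tag{SGLD}
T(x)=x-\epsilon\nabla\hat f(x)+\sqrt{2\epsilon}\,\eta,
\qquad \hat f=f_0+\frac nS\sum_{i\in\mathcal S}f_i .
\end{equation}

\begin{assumption}\label{a:f}
The functions $f_0,\dots,f_n$ are convex and $C^4$, and their derivatives of
orders two, three and four have norm at most $L=L_d$. Moreover,
$\nabla^2f\succeq m\I$ with $m\ge\alpha n$ and $\alpha=\alpha_d>0$.
\end{assumption}

We translate the minimizer $\OO^*$ of $f$ to the origin, put
$z_i=\nabla f_i(0)-n^{-1}\sum_{j=1}^n\nabla f_j(0)$, and define
\[
\A=\nabla^2f(0),\qquad
\Ps=\frac1n\sum_{i=1}^nz_iz_i^\top,\qquad
\Gam=\I+\frac{\epsilon n^2}{2S}\Ps .
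\]

\begin{assumption}\label{a:noise}
For a constant $\psi$ that does not depend on $n$, we have $\|\Ps\|\le\psi$ and
$\max_{i\in[n]}\|z_i\|^2\le\psi d$.
\end{assumption}

\begin{assumption}\label{a:step}
For a fixed $\delta\in(0,1)$, we have
$0<\epsilon\le n^{-1-\delta}\min\{1/(24L),1/d\}$.
\end{assumption}

These are the hypotheses of \cite[Theorem~4.4]{baek}, without its lower bounds
on $n$ and $\|\Ps\|$, which we do not need.

\subsection{The residual bound}

Let $\Sig$ be the stationary covariance of the sampler, which exists by
Lemma~\ref{l:moment} below. The residual of the Lyapunov equation is
\[
\Res=\Sig\A+\A\Sig-2\Gam .
\]
The conclusion of \cite[Theorem~4.4]{baek} is that $\|\Res\|=O_n(B_n)$, where
\begin{align*}
B_n={}&\frac{L}{\sqrt\alpha}
 \max\Big\{n^{1/2-\delta},\frac{n^{1-3\delta/2}}{\sqrt d}\Big\}
 +\frac{L^2}{\alpha}\max\Big\{\frac1{n^{\delta}},\frac{n^{1-2\delta}}d\Big\}\\
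&+\frac{L}{\min\{\alpha,\sqrt\alpha\}}
 \max\Big\{\frac{\sqrt d}{n^\delta},\frac{n^{1-2\delta}}{\sqrt d},
 n^{1/2-2\delta}\Big\}
 +\frac{L}{\min\{\alpha,\alpha^2\}}
 \max\Big\{\frac d{n^{1+\delta}},\frac{n^{1-3\delta}}d,\frac1{n^{3\delta}}\Big\}\\
&+\frac{L(L+1)}{\min\{\alpha,\alpha^{3/2}\}}
 \max\Big\{\frac{n^{1/2-\delta}}{\sqrt d},\frac{n^{1-3\delta/2}}d\Big\}
 \max\Big\{\frac dn,\frac1{n^\delta},\frac{\sqrt d}{n^{1/2+\delta}}\Big\}.
\end{align*}
Part (a) of the next theorem is this statement for an arbitrary fixed dimension.
A remark in \cite{baek} also lets $d$ grow with $n$. Parts (b) and (c) treat that
setting, in which restrictions are unavoidable by Proposition~\ref{p:lower}.

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:f}--\ref{a:step}, for all $n$, $d$ and $S$,
\begin{equation}\label{e:rate}
\|\Res\|\le Kr_n,\qquad
r_n=\min\Big\{\frac dn,1\Big\}+\frac1{n^\delta}+\frac{n^{1-2\delta}}d
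+\frac d{n^{1+\delta}},
\end{equation}
where $K$ is a fixed polynomial in $L$, $1/\alpha$ and $\psi$. Consequently,
$\|\Res\|=O_n(B_n)$ in each of the following cases:
\begin{itemize}
\item[(a)] $d$, and hence $L$ and $\alpha$, are fixed; in this case
$\|\Res\|=O_n(n^{1-2\delta})=o_n(B_n)$;
\item[(b)] $L$ and $\alpha$ are fixed, and $\delta\le1/2$, or
$d=O_n(n^{3/2-\delta})$, or $d=\Omega_n(n^{2\delta})$;
\item[(c)] $d\le\sqrt n$ and $L+1/\alpha\le n^{c}$, for a sufficiently small
$c=c(\delta)>0$.
\end{itemize}
\end{theorem}

We prove a finite-sample form of the bound in Section~\ref{s:delta} and
substitute the step size in Section~\ref{s:rates}.

\section{A Delta Method for SGLD}\label{s:delta}

In this section, we impose Assumptions \ref{a:f} and \ref{a:noise} and set
\[
M=(n+1)L,\qquad \kappa=\frac Mm\ge1,\qquad \tau=\epsilon M,\qquad
\theta=\tau+\frac{1+\psi\epsilon n^2}{M},\qquad v=d\theta .
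\]
Of the step size we require only that $\tau\le1/2$. Up to factors of $\kappa$,
the number $\theta$ is the scale of the stationary variance in one direction,
and $v$ is the scale of the total variance.

\subsection{Rescaling the update}

The random matrix $H(x)=\nabla^2\hat f(x)/M$ satisfies $0\preceq H(x)\preceq\I$
and $\E H(x)\succeq\I/\kappa$. Its first two derivatives in $x$ have norm at
most one. We write $\bar H=\E H(0)=\A/M$ and
\[
T(x)=x-\tau D(x)+\zeta,\qquad D(x)=\int_0^1H(sx)x\,ds,\qquad \zeta=T(0).
\]
The bounds on $H$ give
\begin{equation}\label{e:D}
\|D(x)\|^2\le\langle x,D(x)\rangle\le\|x\|^2,\qquad
\|D(x)-H(0)x\|\le\tfrac12\|x\|^2 .
\end{equation}
The Jacobian $J(x)=\I-\tau H(x)$ of $T$ satisfies $J(x)^2\preceq J(x)$, so
\begin{equation}\label{e:J}
\E\|J(x)u\|^2\le(1-\tau/\kappa)\|u\|^2\qquad(x,u\in\R^d).
\end{equation}

Since $\nabla f(0)=0$, we have
$\zeta=\sqrt{2\epsilon}\,\eta-(\epsilon n/S)\sum_{i\in\mathcal S}z_i$. This
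vector is centered. Its covariance $\Q$ equals $2\epsilon\Gam$ for sampling with
replacement. Without replacement, the term in $\Ps$ is multiplied by
$(n-S)/(n-1)$. In both cases,
\begin{equation}\label{e:noise}
\|\Q/\epsilon-2\Gam\|\le\psi n\epsilon,\qquad
\|\Q\|\le2\tau\theta,\qquad
(\E\|\zeta\|^4)^{1/2}\le7\tau v .
\end{equation}
The last bound uses $\|\zeta\|^2\le4\epsilon\|\eta\|^2+2\epsilon^2n^2\psi d$ and
$\E\|\eta\|^4\le3d^2$.

\subsection{Second moments and test functions}

The first lemma is standard; compare \cite{dieuleveut,brosse}.

\begin{lemma}\label{l:moment}
The sampler has a unique stationary law. If $X$ has this law and is independent
of $T$, and $X'=T(X)$, then
\[
\E\|X\|^2\le4\kappa v,\qquad \E\|D(X)\|^2\le4v,\qquad
\E\|X'-X\|^2\le8\tau v,\qquad \|\E X\|\le2\kappa^2v .
\]
\end{lemma}

\begin{proof}
Integrating \eqref{e:J} along a segment gives
$\E\|T(x)-T(y)\|^2\le(1-\tau/\kappa)\|x-y\|^2$. The sampler therefore contracts
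the $2$-Wasserstein space, which is complete \cite[Theorem~6.18]{villani}, and
has a stationary law with finite second moment. There is no other stationary
law, since any two chains driven by the same maps approach each other in
probability.

Expanding $\E\|X'\|^2=\E\|X\|^2$ and using \eqref{e:D}, \eqref{e:noise} and
$\tau\le1/2$, we obtain
\[
2\tau\,\E\langle X,D(X)\rangle=\E\|X'-X\|^2
\le2\E\|\zeta\|^2+2\tau^2\E\|D(X)\|^2
\le4\tau v+\tau\,\E\langle X,D(X)\rangle .
\]
Thus $\E\|X\|^2/\kappa\le\E\langle X,D(X)\rangle\le4v$, and the first three
bounds follow. Finally, $\E X'=\E X$ gives $\E D(X)=0$. Hence
$\|\E X\|/\kappa\le\|\bar H\E X\|\le\frac12\E\|X\|^2$ by \eqref{e:D}.
\end{proof}

We use the bound on the mean in the following form. Let $Y$ be a random scalar
or vector, and let $\Lambda$ be a linear map that depends only on $T$ and has
norm at most one. Then
\begin{equation}\label{e:average}
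\|Y-\Lambda X\|\le3\kappa\|X\|^2
\quad\Longrightarrow\quad
\|\E[Y\mid T]\|\le\|\E X\|+3\kappa\E\|X\|^2\le14\kappa^2v .
\end{equation}

Next, let $P\varphi(x)=\E\varphi(T(x))$, and let $\mathcal F$ be the class of
$C^2$ functions $\varphi:\R^d\to\R$ with $\|\nabla\varphi\|\le1$ and
$\|\nabla^2\varphi\|\le2\kappa$ everywhere.

\begin{lemma}\label{l:class}
If $\varphi\in\mathcal F$, then $P\varphi/\rho\in\mathcal F$, where
$\rho=1-\tau/(2\kappa)$.
\end{lemma}

\begin{proof}
For a unit vector $u$, the chain rule and \eqref{e:J} give
\begin{align*}
|\partial_uP\varphi|&=|\E\langle\nabla\varphi(T),Ju\rangle|
\le\sqrt{1-\tau/\kappa}\le\rho,\\
|\partial_u^2P\varphi|&=\big|\E\langle Ju,\nabla^2\varphi(T)Ju\rangle
-\tau\E\langle\nabla\varphi(T),(\partial_uH)u\rangle\big|
\le2\kappa(1-\tau/\kappa)+\tau=2\kappa\rho .
\end{align*}
The integrands are bounded and continuous in $x$, which justifies the
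differentiation.
\end{proof}

\subsection{Variance of a smooth function}

The matrix $\Sig_*=\epsilon^{-1}\int_0^\infty e^{-s\A}\Q e^{-s\A}\,ds$ satisfies
\begin{equation}\label{e:lyap}
\epsilon(\Sig_*\A+\A\Sig_*)=\tau(\Sig_*\bar H+\bar H\Sig_*)=\Q,\qquad
\|\Sig_*\|\le\frac{\|\Q\|}{2\epsilon m}\le\kappa\theta .
\end{equation}
We define the error of the delta method based on $\Sig_*$ by
\[
\mathcal E(\varphi)=\V(\varphi(X))
-\{\E\nabla\varphi(X)\}^\top\Sig_*\{\E\nabla\varphi(X)\}.
\]

\begin{theorem}\label{t:delta}
Let $\omega=\theta\min\{v,1\}+\tau v^2$. Then
$|\mathcal E(\varphi)|\lesssim\kappa^4\omega$ for all $\varphi\in\mathcal F$.
In particular,
\[
\|\Sig-\Sig_*\|\lesssim\kappa^4\omega,\qquad
\|\Res\|\lesssim\kappa^4M\omega+\psi n\epsilon .
\]
\end{theorem}

\begin{proof}
Since $\tau\le\theta\le v$, we have
\begin{equation}\label{e:scales}
\tau\theta\le\tau v\le\sqrt{\tau\theta}\,v\le\omega .
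\end{equation}
For the last inequality, bound $\sqrt{\tau\theta}\,v$ by $\theta v$ if $v\le1$,
and by $(\theta+\tau v^2)/2$ otherwise.

Fix $\varphi\in\mathcal F$, and put $a=\E\nabla\varphi(X)$ and
$a'=\E\nabla P\varphi(X)$. As $X'$ has the same law as $X$, the law of total
variance gives
\begin{equation}\label{e:total}
\mathcal E(\varphi)-\mathcal E(P\varphi)
=\E\,\V(\varphi(X')\mid X)-\big(a^\top\Sig_*a-a'^\top\Sig_*a'\big).
\end{equation}
We show that both terms on the right are close to $a^\top\Q a$.

\smallskip
\emph{The first term.}
Write $\varphi(X')=\varphi(X)+\langle a,\zeta\rangle+e$, where $e=e_1+e_2+e_3$
and
\begin{align*}
e_1&=\langle\nabla\varphi(X)-a,\zeta\rangle,\\
e_2&=\varphi(X+\zeta)-\varphi(X)-\langle\nabla\varphi(X),\zeta\rangle,\\
e_3&=\varphi(X')-\varphi(X+\zeta)
=-\tau\int_0^1\big\langle\nabla\varphi(\zeta+X-s\tau D(X)),D(X)\big\rangle\,ds .
\end{align*}
The vector $\nabla\varphi(X)$ is bounded by one and is $2\kappa$-Lipschitz in
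$X$, so $\E\|\nabla\varphi(X)-a\|^2\le\min\{16\kappa^3v,1\}$. Also,
$|e_2|\le\kappa\|\zeta\|^2$ and $|e_3|\le\tau\|D(X)\|$. Independence,
\eqref{e:noise} and Lemma~\ref{l:moment} now give
\[
\E e_1^2\le2\tau\theta\min\{16\kappa^3v,1\},\qquad
\E e_2^2\le(7\kappa\tau v)^2,\qquad
\E e_3^2\le4\tau^2v .
\]
By \eqref{e:scales}, $\E e^2\lesssim\kappa^3\tau\omega$.

Averaging over $X$ gives a further bound. We have $\E[e_1\mid T]=0$ by the choice
of $a$. By \eqref{e:D}, $\|X-s\tau D(X)\|\le\|X\|$, and so
\[
\big|e_3/\tau+\langle\nabla\varphi(\zeta),H(0)X\rangle\big|
\le(2\kappa+\tfrac12)\|X\|^2 .
\]
Hence $|\E[e_3\mid T]|\le14\kappa^2\tau v$ by \eqref{e:average}. Together with
the bound on $e_2$, this yields $\|\E[e\mid T]\|_{L^2}\le21\kappa^2\tau v$. Since
$\zeta$ is a centered function of $T$, Cauchy--Schwarz and \eqref{e:scales} give
\begin{equation}\label{e:first}
\begin{split}
\big|\E\,\V(\varphi(X')\mid X)-a^\top\Q a\big|
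&\le2\big|\E\big[\langle a,\zeta\rangle\,\E[e\mid T]\big]\big|+\E e^2\\
&\le2\sqrt{2\tau\theta}\cdot21\kappa^2\tau v+\E e^2
\lesssim\kappa^3\tau\omega .
\end{split}
\end{equation}

\emph{The second term.}
By the chain rule and stationarity, $a'=\E[J(X)\nabla\varphi(X')]=a-\tau b$,
where $b=\E[H(X)\nabla\varphi(X')]$. Both $a$ and $b$ have norm at most one, and
\[
b-\bar Ha=\E\big[H(X)\{\nabla\varphi(X')-\nabla\varphi(X)\}\big]
+\E\big[\{H(X)-H(0)\}\nabla\varphi(X)\big].
\]
The first expectation has norm at most $2\kappa\sqrt{8\tau v}\le6\kappa v$. The
integrand of the second is within $(2\kappa+\frac12)\|X\|^2$ of $\Lambda X$,
where $\Lambda u=\partial_uH(0)\nabla\varphi(0)$, so \eqref{e:average} applies.
Therefore $\|b-\bar Ha\|\le\min\{20\kappa^2v,2\}$. By \eqref{e:lyap},
$a^\top\Q a=2\tau a^\top\Sig_*\bar Ha$, and thus
\begin{equation}\label{e:second}
\begin{split}
\big|a^\top\Sig_*a-a'^\top\Sig_*a'-a^\top\Q a\big|
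&=\big|2\tau a^\top\Sig_*(b-\bar Ha)-\tau^2b^\top\Sig_*b\big|\\
&\le2\tau\kappa\theta\min\{20\kappa^2v,2\}+\tau^2\kappa\theta
\lesssim\kappa^3\tau\omega .
\end{split}
\end{equation}

\emph{The supremum.}
Let $\mathcal E_*=\sup_{\varphi\in\mathcal F}|\mathcal E(\varphi)|$, which is at
most $\E\|X\|^2+\|\Sig_*\|<\infty$. The functional $\mathcal E$ is homogeneous of
degree two, so $|\mathcal E(P\varphi)|\le\rho^2\mathcal E_*$ by
Lemma~\ref{l:class}. Combining \eqref{e:total}, \eqref{e:first} and
\eqref{e:second}, we obtain
\[
\mathcal E_*\le\rho^2\mathcal E_*+C\kappa^3\tau\omega
\]
for an absolute constant $C$. Since $1-\rho^2\ge\tau/(2\kappa)$, it follows that
$\mathcal E_*\lesssim\kappa^4\omega$.

For a unit vector $u$, the function $\varphi(x)=\langle u,x\rangle$ belongs to
$\mathcal F$ and has $\mathcal E(\varphi)=u^\top(\Sig-\Sig_*)u$. This bounds
$\|\Sig-\Sig_*\|$. The bound on $\Res$ follows from $\|\A\|\le M$,
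\eqref{e:noise} and
\[
\Res=(\Sig-\Sig_*)\A+\A(\Sig-\Sig_*)+(\Q/\epsilon-2\Gam).\qedhere
\]
\end{proof}

\section{Asymptotic Considerations}

\subsection{Rates for the residual}\label{s:rates}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Assumption~\ref{a:step} gives $\tau\le1/12$, so Theorem~\ref{t:delta} applies.
Let $K$ denote a polynomial in $L$, $1/\alpha$ and $\psi$ that may change between
occurrences. From $\alpha n\le m\le M\le2Ln$ and $n\epsilon\le n^{-\delta}/d$,
we get $\kappa\le K$, $\tau\le Kn^{-\delta}/d$ and
$v=d\theta\le K(d/n+n^{-\delta})$. Hence
\[
\|\Res\|\le K\bigg[\Big(1+\frac{n^{1-\delta}}d\Big)
\min\Big\{\frac dn+\frac1{n^\delta},1\Big\}
+\frac{n^{1-\delta}}d\Big(\frac dn+\frac1{n^\delta}\Big)^2
+\frac1{n^\delta}\bigg]\le Kr_n .
\]

In case (a), $r_n=O_n(n^{1-2\delta})$, while the first summand of $B_n$ is
$\Omega_n(n^{1-3\delta/2})$.

In case (b), the last three terms of $r_n$ occur in $B_n$, as do
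$n^{1/2-\delta}$ and $\sqrt d/n^\delta$. The remaining term $\min\{d/n,1\}$ is
$O_n(n^{1/2-\delta})$ if $\delta\le1/2$ or $d=O_n(n^{3/2-\delta})$. It is
$O_n(\sqrt d/n^\delta)$ if $d=\Omega_n(n^{2\delta})$.

In case (c), each term of $r_n$ is at most $n^{-\min\{\delta/2,1-\delta\}}$
times the first maximum in $B_n$. For small $c$, this gain absorbs both $K$ and
the factor $\sqrt\alpha/L\le2/\sqrt\alpha$.
\end{proof}

\begin{remark}
Suppose that $L$, $\alpha$ and $S$ are fixed, $\|\Ps\|=\Omega_n(1)$ and $d\le n$.
Then $\|\Gam\|$ is of order $M\theta$, and Theorem~\ref{t:delta} gives
$\|\Res\|/\|\Gam\|=O_n(d/n+dn\epsilon)=O_n(d/n+n^{-\delta})$. In fixed dimension,
this is the square of the relative error $n^{-\delta/2}$ stated in \cite{baek}.
It tends to zero whenever $d=o_n(n)$.
\end{remark}

\subsection{Sharpness and growing dimension}

The next proposition shows that the rate $r_n$ is attained, that the dimensions
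left out of Theorem~\ref{t:main}(b) must be left out, and that some growth
condition is needed in Theorem~\ref{t:main}(c).

\begin{proposition}\label{p:lower}
In each of the following settings, there are models satisfying Assumptions
\ref{a:f}--\ref{a:step}, with $L=3$ and $S=\psi=\|\Ps\|=1$, for which the stated
conclusion holds.
\begin{itemize}
\item[(i)] If $\alpha=1$, $d\ge128$ and $2d$ divides $n$, then
$\|\Res\|\ge r_n/64$.
\item[(ii)] If $\alpha=1$, $d/n^{3/2-\delta}\to\infty$ and $d/n^{2\delta}\to0$,
then $\|\Res\|/B_n\to\infty$ along even $n$.
\item[(iii)] If $\delta=1/2$, $n=d^6$ and $\alpha=d^{-3/2}$, then
$\|\Res\|/B_n\to\infty$ along even $d$.
\end{itemize}
\end{proposition}

\begin{proof}
The models are constructed in Appendix~\ref{s:appendix}.
\end{proof}

\section{Discussion}

We have derived the Lyapunov residual bound from the scalar identity
\eqref{e:total}. Second moments suffice because the test functions have bounded
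gradients, and because the terms that are quadratic in $X$ are averaged in
\eqref{e:average} before they are squared. The only fourth moment in the proof
is that of the explicit noise vector $\zeta$.

We have not optimized the factor $\kappa^4$. When $L_d$ or $1/\alpha_d$ grows with
$n$ outside case (c), Theorem~\ref{t:delta} still applies, but it need not imply
$\|\Res\|=O_n(B_n)$. That bound can then fail, by
Proposition~\ref{p:lower}(iii), and we do not classify the sequences of constants
for which it survives.

Like \cite[Theorem~4.4]{baek}, our results concern exact group gradients. The
effect of an inner Markov chain is addressed in \cite[Theorem~4.1]{baek}, a
Wasserstein bound for the uncorrected sampler that we neither use nor reprove. As
printed, it omits the minibatch variance. To see this, take $d=S=1$, $f_0=0$,
$f_i(x)=(x\pm1)^2/2$ with balanced signs, exact group gradients and
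$\epsilon=n^{-2}$. The stationary and posterior variances are $3/(2n-1)$ and
$1/n$, so the two laws are at distance at least $0.2/\sqrt n$, whereas that bound
gives $1.65/n^2$. Extending \eqref{e:total} to biased gradients is a natural next
step.

\appendix
\section{Proof of Proposition~\ref{p:lower}}\label{s:appendix}

Let $0<\alpha\le1$ and $S=1$, and choose vectors $z_i$ with sum zero. Put $f_0=0$
and
\[
f_i(x)=U(x)+\langle z_i,x\rangle,\qquad
U(x)=\frac{1+\alpha}2\|x\|^2-\sqrt{1+\|x\|^2}.
\]
Along any line, $\sqrt{1+\|x\|^2}$ has the form $\sqrt{c^2+s^2}$, where $c\ge1$
and $s$ is arc length. The second derivative of this function lies in $[0,1]$,
and its third and fourth derivatives lie in $[-3,3]$. Thus Assumption~\ref{a:f}
holds with $L=3$ and $m=\alpha n$. The minimizer is the origin, and
$\A=\alpha n\I$.

Since $\nabla U(x)=\{1+\alpha-(1+\|x\|^2)^{-1/2}\}x$, we have
\[
\tfrac12\|\nabla U(x)\|^2\le\langle x,\nabla U(x)\rangle
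=\alpha\|x\|^2+q(\|x\|^2),\qquad q(s)=s-\frac s{\sqrt{1+s}} .
\]
On $[0,\infty)$, the function $q$ is convex and increasing, and
$q(s)\ge\min\{s,s^2\}/4$. Write $t=\Tr(\Gam)/n$ and $V=\E\|X\|^2$. Here
$X'=X-n\epsilon\nabla U(X)+\zeta$, so equating the second moments of $X$ and $X'$
gives
\[
\E\langle X,\nabla U(X)\rangle=t+\tfrac12n\epsilon\,\E\|\nabla U(X)\|^2 .
\]
By Jensen's inequality, $\alpha V+q(V)\le t/(1-n\epsilon)\le t(1+2n\epsilon)$.
Hence either $t-\alpha V\ge t/2$, or $V>t/(2\alpha)$ and
$t-\alpha V\ge q(t/(2\alpha))-2n\epsilon t$. Moreover,
$d\|\Res\|\ge-\Tr\Res\ge2n(t-\alpha V)$. In both cases,
\begin{equation}\label{e:lower}
\|\Res\|\ge\frac{2nt}d
\Big(\frac1{16}\min\Big\{\frac t{\alpha^2},1\Big\}-2n\epsilon\Big).
\end{equation}
We take $\epsilon=n^{-1-\delta}/d$, which satisfies Assumption~\ref{a:step} for
$d\ge72$. Let $u_1,\dots,u_d$ be the coordinate vectors.

(i) Let the $z_i$ take each of the values $\pm\sqrt d\,u_j$ equally often. Then
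$\Ps=\I$, $t=d/n+n^{-\delta}/2\le1$ and $2n\epsilon\le t/32$. By \eqref{e:lower},
$\|\Res\|\ge nt^2/(16d)\ge r_n/64$.

(ii) Let $z_i=\pm u_1$ with balanced signs. The growth conditions force
$\delta>1/2$ and, for large $n$, $\sqrt n\le d\le n^2$. Since $t\ge d/n$ and
$n\epsilon=o_n(\min\{d/n,1\})$, \eqref{e:lower} gives
$\|\Res\|\ge\min\{d/n,1\}/16$ for large $n$. In this range,
$B_n=O_n(n^{-\delta}\sqrt{\max\{n,d\}})=o_n(\min\{d/n,1\})$.

(iii) Choose the $z_i$ as in (i). Then $t\ge d^{-3}/2=\alpha^2/2$ and
$n\epsilon=d^{-4}$, so $\|\Res\|\ge d^2(1/32-2d^{-4})$. The five summands of $B_n$
have orders $d^{7/4}$, $d^{1/2}$, $d$, $d^{-1}$ and $d^{-1/4}$, respectively.
\qed

\end{document}
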